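\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}

\newcommand{\A}{{\cal A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{When to Sell a Markov Chain Asset\\ under a General Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal time to sell an asset whose rate of return is driven by a
Markov chain, when the reward need not be linear in the price.
For one uptick and one downtick state, with continuous price-dependent
coefficients and no explosion, a deterministic variational formula for the
value function is obtained for every nonnegative Borel reward. It takes the
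place of the least concave majorant of diffusion theory.
For constant coefficients and continuous nondecreasing rewards that are
log-concave in the log price, the solution is given in closed form. This contains
Q.~Zhang's solution for the linear reward and removes its side condition.
Finally, among continuous, nondecreasing, nonconstant rewards of polynomial
growth in the price, we determine those for which a threshold rule is optimal
in every $m$-state model with constant coefficients that satisfies the usual
integrability condition. For $m=2$ they are the log-concave functions of the
log price. For each $m\geq3$ they are the integrals from $-\infty$ of
log-concave functions.
\end{abstract}

\section{Introduction}

A price whose rate of return switches at the jumps of a Markov chain is one of
the simplest models of a market with trends. With two states, the log price is
the telegraph process. Its discrete counterpart is the correlated random walk,
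and geometric Brownian motion arises from it under fast switching. The paths are
piecewise smooth and the Hamilton--Jacobi--Bellman (HJB) equations have first
order. On the other hand, the price alone is not a Markov process, so the
equations form a coupled system with separate free boundaries for each state.

Selling rules in this model have been found for the reward $S-K$, where $S$ is
the price and $K$ a fixed cost. Dalang and Hongler \cite{DH} solved the
two-state problem completely when the two jump rates are equal. Zhang \cite{Z}
allowed unequal rates and obtained one threshold for each state. When the
discount rate exceeds the uptick return rate, his theorem assumes a further
inequality on the root of a transcendental equation. Allaart \cite{Al} found
rules with two thresholds for correlated random walks. For regime switching
models with a Brownian part, Guo and Zhang \cite{GZ} treated the selling
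problem, and Jiang and Pistorius \cite{JP} treated the perpetual put with any
finite number of regimes.

Without the modulating chain, general rewards are well understood. For a
one-dimensional diffusion, the value function is a least concave majorant after
a change of scale; see Dynkin and Yushkevich \cite{DY} and Dayanik and Karatzas
\cite{DK}. Karatzas and Yan \cite{KY} extended this to Walsh diffusions, and
Egami and Koike \cite{EK} developed a potential-theoretic method for L\'evy
processes with one-sided jumps. Hsiau, Lin and Yao \cite{HLY} and Lin and Yao
\cite{LY} showed that, for L\'evy processes, threshold rules correspond to
increasing log-concave rewards. For piecewise deterministic processes the
general theory gives the value as the limit of an iteration over the jumps
(Gugerli \cite{Gu}, Davis \cite{Da}). We know of no counterpart, for Markov
chain assets, of either the concave majorant or the classification of rewards.

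This paper provides both. Rewards are written as functions $g$ of the log price.
\begin{itemize}
\item For two states, continuous price-dependent coefficients without explosion,
and any Borel reward $g\geq0$, we express the value function and the selling
region through two deterministic envelopes of $g$ (Theorem~\ref{main}). No shape
of the selling region is assumed. If sales are confined to $n$ price levels, the
solution takes $O(n)$ operations once the fundamental solutions are known there.
If $g$ is continuous and nondecreasing, the HJB system reduces to one scalar
equation.
\item For two states, constant coefficients and a continuous nondecreasing
log-concave $g$, we give the solution in closed form (Theorem~\ref{closed}). The
reward $(S-K)^+$ yields the results of \cite{Z}, and the extra inequality
assumed there always holds.
\item Among continuous, nondecreasing, nonconstant rewards of polynomial growth
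in the price, we find all those for which threshold rules are optimal in every
$m$-state model with constant coefficients satisfying the integrability
condition (\ref{reg}) below (Theorem~\ref{class}). For $m=2$ the criterion is
log-concavity of $g$. For each $m\geq3$ it is log-concavity of $g'$ together with
$g(-\infty)=0$. For instance, $\sqrt{(S-K)^+}$ passes the first test and fails
the second.
\end{itemize}

Some ingredients are borrowed. The change of scale by two fundamental solutions
comes from diffusion theory \cite{BL,DK}, and a two-sided exit formula for the
telegraph process is used in \cite{DH}. The monotonicity of $g(x+u)/g(x)$ is
exploited as in \cite{HLY,LY}. The algorithm adapts Graham's scan \cite{Gr}. The
sufficiency proof for $m\geq3$ combines Pratt's comparison of risk aversion
\cite{Pr} with the scaling argument of \cite[Proposition 3]{DH}.

The model and assumptions are set out in \S2. Candidate solutions are
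constructed in \S3 and identified with the value function in \S4. The
classification of rewards and two examples are in \S5. We conclude in \S6, and
three lemmas are proved in an appendix.

\section{Problem Formulation}

Let $X_t=\log S_t$ and let $\al_t\in\{1,\ldots,m\}$ be the observed state of the
market. Assume that
\[
dX_t=f_{\al_t}(X_t)\,dt,
\]
and that $\al_t$ jumps from $i$ to $j\neq i$ at rate $\la_{ij}(X_t)$. Put
$\la_i=\sum_{j\neq i}\la_{ij}$. The generator of $Z_t=(X_t,\al_t)$ is
\[
\A u(x,i)=f_i(x)u'(x,i)+\sum_{j\neq i}\la_{ij}(x)\big(u(x,j)-u(x,i)\big).
\]
Given a discount rate $\rho>0$ and a Borel reward $g(x,i)\in[0,\infty)$, let
\[
V(x,i)=\sup_\tau E_{x,i}\big[e^{-\rho\tau}g(Z_\tau)\big]\in[0,\infty],
\qquad \Gamma_i=\{x:\ V(x,i)=g(x,i)\}.
\]
Here $\tau$ runs over the stopping times of $Z$, and discounted quantities are
zero on $\{\tau=\infty\}$. We call the expectation the {\it return} of $\tau$,
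and $\Gamma_i$ the {\it selling region} in state $i$. Since one may decline to
sell, the problem of \cite{Z} is the case $g=(e^x-K)^+$.

Each result will say which of the following conditions it uses.
\begin{itemize}
\item[]{\bf (A1)} $m=2$; the functions $f_1,-f_2,\la_1,\la_2$ are positive and
continuous on $\R$; and $\int_0^\infty dx/f_1=\int_{-\infty}^0dx/|f_2|=\infty$.
\item[]{\bf (A2)} The coefficients are constant, the chain is irreducible, and
the $f_i$ are nonzero and take both signs. They need not be distinct.
\item[]{\bf (A3)} $g(x,i)=g(x)$ is continuous, nondecreasing and nonconstant,
and $g(x)\leq M(1+e^{px})$ for some $M,p>0$.
\end{itemize}
A model satisfying (A2) is called an {\it $m$-state asset}. A two-state asset is
labelled so that $f_1>0>f_2$, and then it satisfies (A1). Under (A1) or (A2), on
any bounded time interval $X$ stays in a deterministic compact set and $\al$
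jumps finitely often.

The problem is {\it regular} if, from every initial state,
\begin{equation}\label{reg}
E\sup_{t\geq0}e^{-\rho t}g(Z_t)<\infty\quad\mbox{and}\quad
e^{-\rho t}g(Z_t)\to0\ \mbox{ a.s. as }t\to\infty.
\end{equation}
A {\it threshold rule} is a time $\inf\{t\geq0:X_t\geq\xi_{\al_t}\}$ with
$\xi_1,\ldots,\xi_m\in[-\infty,\infty]$.

We use two standard facts.

\medskip\noindent{\bf (F1)} (Dynkin's formula, \cite[\S26]{Da}.) If each
$u(\cdot,i)$ is locally absolutely continuous, then
$e^{-\rho t}u(Z_t)+\int_0^te^{-\rho s}(\rho-\A)u(Z_s)\,ds$ is a local
martingale. As $f_i\neq0$, null sets of $x$ do not affect the integral. Hence
$u\geq V$ whenever $u\geq g$ and $(\rho-\A)u\geq0$ a.e.

\medskip\noindent{\bf (F2)} (\cite[Chapter 2]{ElK}, \cite[Chapter 3]{Sh}.) If $g$
is continuous, then $V$ is the least $\rho$-excessive majorant of $g$. Thus
$E[e^{-\rho\sigma}V(Z_\sigma)]$ is nonincreasing in the stopping time $\sigma$,
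and for every such $\sigma$,
\begin{equation}\label{dpp}
V(x,i)=\sup_\tau E_{x,i}\big[e^{-\rho\tau}g(Z_\tau)I_{\{\tau<\sigma\}}
+e^{-\rho\sigma}V(Z_\sigma)I_{\{\tau\geq\sigma\}}\big].
\end{equation}
If the problem is also regular, then $\inf\{t\geq0:X_t\in\Gamma_{\al_t}\}$ is
optimal.

\section{HJB Equations}

Assume (A1) throughout this section. Formally, the value function solves
\begin{equation}\label{HJB}
\min\{(\rho-\A)v(x,i),\ v(x,i)-g(x,i)\}=0,\qquad i=1,2.
\end{equation}
We begin with the linear system $(\rho-\A)u=0$. Lemma~\ref{fund} in the Appendix
provides positive solutions $\psi$ and $\varphi$, bounded on left and on right
half-lines respectively. Put
\[
h=\psi+\varphi,\qquad F_i(x)=\frac{\psi(x,i)}{h(x,i)},\qquad
G_i(x)=\frac{g(x,i)}{h(x,i)}.
\]
By the same lemma, $F_1$ and $F_2$ are strictly increasing, $0<F_2<F_1<1$ on
$\R$, $F_2(-\infty)=0$ and $F_1(\infty)=1$. Set $G_2(-\infty)=G_1(\infty)=0$.

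For real $x$ and $-\infty\leq z\leq x\leq y\leq\infty$, define
\[
\Lambda_i(x;\,z,c;\,y,c')=
\frac{(F_1(y)-F_i(x))\,c+(F_i(x)-F_2(z))\,c'}{F_1(y)-F_2(z)},
\]
with $0\cdot\infty=0$. This is the height at $F_i(x)$ of the chord from
$(F_2(z),c)$ to $(F_1(y),c')$. Let $T=T(z,y)$ be the first time $t\geq0$ at which
$Z_t$ equals $(z,2)$ or $(y,1)$. Take real $c,c'$, with $c=0$ if $z=-\infty$ and
$c'=0$ if $y=\infty$. Then
\begin{equation}\label{exit}
E_{x,i}\Big[e^{-\rho T}h(Z_T)\big(cI_{\{\al_T=2\}}+c'I_{\{\al_T=1\}}\big)\Big]
=h(x,i)\,\Lambda_i(x;\,z,c;\,y,c').
\end{equation}
Indeed, the right side is a linear combination of $\psi$ and $\varphi$ with the
required values at $(z,2)$ and $(y,1)$. It is a multiple of $\varphi$ if
$y=\infty$ and a multiple of $\psi$ if $z=-\infty$, so it is bounded for
$z\leq x\leq y$. The log price stays in this interval until $T$. Now
(\ref{exit}) follows from (F1) and bounded convergence.

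\subsection*{General rewards}

For a diffusion it is enough to consider one target and one stop-loss level.
Here a level at which one sells in a downtick can be crossed in an uptick without
a sale, and it then becomes the new stop-loss level. This leads to the following
{\it trailing rules}.

Fix $x=y_0<y_1<\cdots<y_n\leq\infty$ with $n\geq0$, and start at $(y_0,1)$. From
$(y_k,1)$ with $k<n$, wait until $T(y_k,y_{k+1})$. Sell if the process is then at
$(y_k,2)$, and otherwise continue from $(y_{k+1},1)$. Sell on reaching $(y_n,1)$.
By (\ref{exit}) and the strong Markov property, the return is $h(x,1)$ times the
expression in braces in the definition
\begin{equation}\label{D}
\begin{split}
D(x)&=\sup_{n,\ x=y_0<\cdots<y_n\leq\infty}
\Big\{\sum_{k<n}(\pi_k-\pi_{k+1})G_2(y_k)+\pi_nG_1(y_n)\Big\},\\
\pi_k&=\prod_{j<k}\frac{F_1(y_j)-F_2(y_j)}{F_1(y_{j+1})-F_2(y_j)}.
\end{split}
\end{equation}
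The mirror image starts at $(x,2)$ and lowers its target as the price falls. Its
return is $h(x,2)$ times the expression in braces in
\begin{equation}\label{C}
\begin{split}
C(x)&=\sup_{n,\ x=z_0>\cdots>z_n\geq-\infty}
\Big\{\sum_{k<n}(\bar\pi_k-\bar\pi_{k+1})G_1(z_k)+\bar\pi_nG_2(z_n)\Big\},\\
\bar\pi_k&=\prod_{j<k}\frac{F_1(z_j)-F_2(z_j)}{F_1(z_j)-F_2(z_{j+1})}.
\end{split}
\end{equation}
Put $D(\infty)=C(-\infty)=0$. Separating the first step of a rule gives
\begin{equation}\label{rec}
\begin{split}
D(x)&=\max\Big\{G_1(x),\ \sup_{x<y\leq\infty}\Lambda_1(x;\,x,G_2(x);\,y,D(y))\Big\},\\
C(x)&=\max\Big\{G_2(x),\ \sup_{-\infty\leq z<x}\Lambda_2(x;\,z,C(z);\,x,G_1(x))\Big\}.
\end{split}
\end{equation}
Unlike (\ref{HJB}), these equations are not coupled, and each runs in one
direction: $D(x)$ uses only data to the right of $x$, and $C(x)$ only data to the
left. The candidate value function is the highest chord joining the two envelopes:
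\begin{equation}\label{chord}
W(x,i)=h(x,i)\sup_{-\infty\leq z\leq x\leq y\leq\infty}
\Lambda_i(x;\,z,C(z);\,y,D(y)).
\end{equation}
When $C$ and $D$ are finite, we also define the slopes
\[
s(x)=\frac{D(x)-C(x)}{F_1(x)-F_2(x)},
\]
\[
s_-(x)=\inf_{-\infty\leq z<x}\frac{C(x)-C(z)}{F_2(x)-F_2(z)},\qquad
s_+(x)=\sup_{x<y\leq\infty}\frac{D(y)-D(x)}{F_1(y)-F_1(x)}.
\]

\begin{rem}{\rm
If one formally sets $F_1=F_2$ and $G_1=G_2=G$, then $C=D=G$ and (\ref{chord})
becomes the least concave majorant formula for diffusions.}
\end{rem}

\subsection*{Log-concave rewards}

Now consider a two-state asset, and write
\[
r=\frac{\rho}{f_1},\quad a=\frac{\la_1}{f_1},\quad \gamma=r+a,\quad
b=\frac{\la_2}{|f_2|},\quad \delta=\frac{\rho+\la_2}{|f_2|}.
\]
The concave quadratic $\Phi(t)=(\gamma-t)(\delta+t)-ab$ is positive at $0$ and at
$r$, and negative at $\gamma$. So its positive root $\beta$ lies in $(r,\gamma)$,
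and $\Phi\geq0$ on $[0,\beta]$. We may take
\[
\psi(x,1)=e^{\beta x},\qquad\psi(x,2)=\kappa e^{\beta x},\qquad
\kappa=\frac{\gamma-\beta}{a}=\frac{b}{\delta+\beta}\in(0,1).
\]

Let $g$ satisfy (A3) and be log-concave. Then $g$ is locally absolutely
continuous. Let $\theta(x)$ be the right derivative of $\log g$, with
$\theta=\infty$ where $g=0$. It is nonincreasing, with a limit
$\theta_\infty\geq0$ at $\infty$. Suppose that $\theta_\infty<\beta$, and define
\begin{equation}\label{d}
d(x)=g(x)+\int_x^\infty e^{-\gamma(u-x)}\big(g'(u)-rg(u)\big)^+du.
\end{equation}
This function is finite and locally absolutely continuous. It is positive, since
$\theta$ tends to $\infty$ at the left end of $\{g>0\}$ when that end is finite.
Where $g(x)>0$,
\[
\frac{d(x)}{g(x)}=1+\int_0^\infty e^{-\gamma u}\,\frac{g(x+u)}{g(x)}\,
\big(\theta(x+u)-r\big)^+du.
\]
Hence $d/g$ is a continuous nonincreasing function with values in $[1,\infty]$.
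Using $g(x+u)\leq g(x)e^{\theta(x)u}$ and $\theta(x+u)\leq\theta(x)$, we get
\begin{equation}\label{dbound}
\frac{d(x)}{g(x)}\leq\max\Big\{1,\frac{a}{\gamma-\theta(x)}\Big\}\leq\frac1\kappa
\qquad\mbox{if }\theta(x)\leq\beta.
\end{equation}
The second inequality is strict if $\theta(x)<\beta$. The first is strict if
$\theta(x)=\beta$, because $\theta_\infty<\beta$. Define
\begin{equation}\label{thr}
x_1^*=\inf\{x:\ \theta(x)\leq r\},\qquad x_2^*=\inf\{x:\ \kappa d(x)\leq g(x)\},
\end{equation}
with $\inf\emptyset=\infty$. By (\ref{dbound}), $x_2^*<\infty$ and
$x_2^*\leq x_1^*$. If $x_2^*>-\infty$, then continuity and the strictness just
noted give
\begin{equation}\label{root}
\kappa d(x_2^*)=g(x_2^*)\quad\mbox{and}\quad\theta(x_2^*)>\beta.
\end{equation}
The candidate solution is
\begin{equation}\label{v}
\big(v(x,1),v(x,2)\big)=\left\{\begin{array}{ll}
d(x_2^*)\,e^{\beta(x-x_2^*)}\,(1,\kappa)&\mbox{ if }x<x_2^*,\\[4pt]
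\big(d(x),g(x)\big)&\mbox{ if }x\geq x_2^*.
\end{array}\right.
\end{equation}

\begin{thm}\label{hjb}
Consider a two-state asset and a log-concave reward satisfying {\rm(A3)} with
$\theta_\infty<\beta$. The functions {\rm(\ref{v})} are locally absolutely
continuous and satisfy {\rm(\ref{HJB})} a.e. Moreover $v(x,i)\geq g(x)$, with
equality if and only if $x\geq x_i^*$.
\end{thm}

\pf Continuity at $x_2^*$ follows from (\ref{root}). On $(-\infty,x_2^*)$, $v$ is
a multiple of $\psi$, so $(\rho-\A)v=0$. Log-concavity and (\ref{root}) give there
\[
g(x)\leq g(x_2^*)e^{\theta(x_2^*)(x-x_2^*)}<v(x,2)<v(x,1).
\]
By (\ref{d}), $d\geq g$, with equality exactly on $[x_1^*,\infty)$. This proves
the last assertion.

Let $x>x_2^*$. Differentiating (\ref{d}), we find that a.e.
\[
(\rho-\A)v(x,1)=f_1(\gamma d-d'-ag)=f_1(rg-g')^+,
\]
which is nonnegative and vanishes for $x<x_1^*$. Also, a.e.,
\[
(\rho-\A)v(x,2)=|f_2|\,g\,\big(\theta+\delta-b\,d/g\big).
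\]
If $\theta\geq\beta$, then $bd/g\leq b/\kappa=\delta+\beta\leq\delta+\theta$. If
$\theta<\beta$, then (\ref{dbound}) gives
$bd/g\leq\max\{b,ab/(\gamma-\theta)\}\leq\delta+\theta$, because $b<\delta$ and
$\Phi(\theta)\geq0$. \epf

\section{Verification Theorems}

We first identify (\ref{chord}) with the value function. Neither continuity nor
a growth condition is imposed on the reward.

\begin{thm}\label{main}
Assume {\rm(A1)}, and let $g(x,i)\geq0$ be any Borel reward.
\begin{itemize}
\item[{\rm(a)}] $V=W$, where $W$ is given by {\rm(\ref{D})}, {\rm(\ref{C})} and
{\rm(\ref{chord})}.
\item[{\rm(b)}] If $V$ is finite, then so are $C$ and $D$, and
\[
\Gamma_1=\{D=G_1\}\cap\{s\geq s_+\},\qquad
\Gamma_2=\{C=G_2\}\cap\{s\leq s_-\}.
\]
\end{itemize}
\end{thm}

\pf (a) Wait until $T(z,y)$ and then follow a trailing rule from $(y,1)$ or from
$(z,2)$. By (\ref{exit}), the supremum of the returns of these stopping times is
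$W$. So $V\geq W$. The converse takes three steps.

{\it Step 1: reduction to finitely many selling points.} For a finite set
$N\subset\R\times\{1,2\}$, let $V_N$ be the value function of the reward $gI_N$.
We claim that $V=\sup_NV_N$.

Fix $(x,i)$ and $\tau$. The return of $\tau$ is $\int g\,d\mu$, where
$\mu(\cdot)=E_{x,i}[e^{-\rho\tau}I_{\{Z_\tau\in\cdot\}}]$ has mass at most one. By
Lusin's theorem and monotone convergence, this is the supremum of
$\int_{\cal K}g\,d\mu$ over the compact sets
${\cal K}=({\cal K}_1\times\{1\})\cup({\cal K}_2\times\{2\})$ such that
$g|_{\cal K}$ is continuous. Fix such a set, let $\omega$ be a modulus of
continuity of $g$ on each of its two parts, and let $0<\e<1$. In each cell
$[k\e,(k+1)\e]$, $k\in\mathbb Z$, select the largest point of ${\cal K}_1$ and the
smallest point of ${\cal K}_2$, when they exist. With their states, these points
form a finite set $N\subset{\cal K}$.

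From any point of $\cal K$, the process reaches $N$ after moving a distance at
most $\e$, unless $\al$ jumps first. The probability of no jump, multiplied by the
discount factor, is at least $e^{-c\e}$. Here $c$ bounds $(\rho+\la_j)/|f_j|$,
$j=1,2$, on a compact interval containing ${\cal K}_1\cup{\cal K}_2$. Selling at
the first visit to $N$ at or after $\tau$ therefore gives
\[
V_N(x,i)\geq e^{-c\e}\Big(\int_{\cal K}g\,d\mu-\omega(\e)\Big).
\]
Let $\e\to0$ to obtain the claim.

{\it Step 2: the finite problem.} The visits of $Z$ to $N$ occur at isolated times
$\sigma_0<\sigma_1<\cdots$. The discounted transition matrix $P$ between
successive visits has row sums less than one. So $w=\max\{g,Pw\}$ has a unique
solution on $N$. The sequence $e^{-\rho\sigma_k}w(Z_{\sigma_k})$ is a bounded
supermartingale tending to zero, and it is a martingale until the first visit to
$B=\{w=g\}\subset N$. Hence $V_N$ is the return of the hitting time of $B$.

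{\it Step 3: comparison with the envelopes.} Write $U=V_N/h$ and
$U(\infty,1)=U(-\infty,2)=0$. Let $\cal L$ consist of $\pm\infty$ and the levels
$y$ such that $(y,1)\in B$ or $(y,2)\in B$. Almost surely, $\al$ does not jump at
an instant when $X$ arrives at a level of $\cal L$.

We show by downward induction that $U(y,1)\leq D(y)$ for $y\in{\cal L}$,
$y>-\infty$. This is clear for $y=\infty$. If $(y,1)\in B$, then
$U(y,1)=G_1(y)\leq D(y)$. Otherwise $(y,2)\in B$. Let $y'$ be the next element of
$\cal L$ above $y$. From $(y,1)$, no sale occurs before $T(y,y')$, so by
(\ref{exit}),
\begin{equation}\label{U1}
U(y,1)=\Lambda_1(y;\,y,G_2(y);\,y',U(y',1)).
\end{equation}
This is at most $D(y)$ by the induction hypothesis and (\ref{rec}). By symmetry,
$U(z,2)\leq C(z)$ for $z\in{\cal L}$, $z<\infty$.

For real $x$, let $z$ be the largest element of $\cal L$ with $z\leq x$, and $y$
the smallest with $y\geq x$. No sale occurs before $T(z,y)$, so
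\begin{equation}\label{U2}
U(x,i)=\Lambda_i(x;\,z,U(z,2);\,y,U(y,1)).
\end{equation}
Thus $V_N\leq W$, and (a) follows from Step 1.

(b) Taking $z=y=x$ in (\ref{chord}) gives $G_2\leq C\leq V(\cdot,2)/h(\cdot,2)$
and $G_1\leq D\leq V(\cdot,1)/h(\cdot,1)$. Fix $x$, and let $\ell$ be the line
through $(F_2(x),C(x))$ and $(F_1(x),D(x))$. The inequality $s(x)\leq s_-(x)$ says
that all the points $(F_2(z),C(z))$, $z\leq x$, lie on or below $\ell$.

If $x\in\Gamma_2$, then $C(x)=G_2(x)$. A point $(F_2(z),C(z))$ above $\ell$ would
give, with $y=x$ in (\ref{chord}), $V(x,2)>g(x,2)$. Hence $s(x)\leq s_-(x)$.

Conversely, suppose that $C(x)=G_2(x)$ and $s(x)\leq s_-(x)$. By the first
equation of (\ref{rec}), the points $(F_1(y),D(y))$, $y\geq x$, also lie on or
below $\ell$. So does every chord in (\ref{chord}), and $V(x,2)\leq g(x,2)$. The
proof for $\Gamma_1$ is symmetric. \epf

For a general reward, $C$ and $D$ are suprema and not elementary expressions. The
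next two corollaries show how the solution is computed.

\begin{cor}\label{algo}
Assume {\rm(A1)}. Suppose that $g$ vanishes outside the levels $x_1<\cdots<x_n$.
Given $\psi$, $\varphi$ and $g$ at these levels, the values $V(x_k,i)$ and an
optimal rule are obtained exactly with $O(n)$ arithmetic operations and
comparisons.

If instead $g$ is continuous, the value functions of its restrictions to an
increasing sequence of finite sets of levels with dense union increase to $V$.
\end{cor}

\pf Take $N=\{x_1,\ldots,x_n\}\times\{1,2\}$ in the preceding proof. It shows that
Theorem~\ref{main} holds at the levels $x_k$ when all variables in
(\ref{D})--(\ref{chord}) and in $s_\pm$ are restricted to these levels and
$\pm\infty$. We use the restricted versions.

Let $R_k=(F_1(x_k),D(x_k))$ and $R_{n+1}=(1,0)$. For $k=n,\ldots,1$, keep the
vertices of the upper concave hull of $R_{k+1},\ldots,R_{n+1}$ in a stack, with the
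leftmost on top. The point $O_k=(F_2(x_k),G_2(x_k))$ lies to the left of all of
them. By (\ref{rec}), $D(x_k)$ is determined by a vertex $R$ that maximizes the
slope of $O_kR$. Remove the top vertex as long as the next one gives a slope at
least as large. By concavity, the vertex left on top is such an $R$.

The removed vertices lie on or below $O_kR$, with abscissas between those of $R_k$
and $R$, while $R_k$ lies on or above $O_kR$. So they are not needed in the new
hull. Remove further vertices as concavity requires, and push $R_k$. The slope of
the first edge is $s_+(x_k)$. Each point is pushed once and removed at most once,
so the scan costs $O(n)$.

A scan in the other direction gives $C$ and $s_-$. Theorem~\ref{main}(b) then gives
the set $B$ of Step 2, whose hitting time is optimal. Equation (\ref{U1}), its
mirror image and (\ref{U2}) give $V$ in $O(n)$ further operations.

The last assertion follows from the estimate in Step 1, because $g$ is uniformly
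continuous on compact sets and the mesh tends to zero on them. \epf

\begin{cor}\label{mono}
Assume {\rm(A1)}, and let $g(x,i)=g(x)$ be continuous and nondecreasing. Put
\[
H(x,w)=h(x,2)\sup_{-\infty\leq z\leq x}
\Lambda_2\Big(x;\,z,G_2(z);\,x,\frac{w}{h(x,1)}\Big),\qquad
{\cal E}(x,y)=\exp\Big(-\int_x^y\frac{\rho+\la_1}{f_1}\Big).
\]
Then $V(x,2)=H(x,V(x,1))\leq V(x,1)$. Moreover
$V(x,1)=\lim_{L\to\infty}w_L(x)$, where $w_L$ is the unique locally bounded Borel
solution on $(-\infty,L]$ of
\begin{equation}\label{volt}
w(x)=\max_{x\leq y\leq L}\Big\{\int_x^y\frac{\la_1(u)}{f_1(u)}\,{\cal E}(x,u)
H(u,w(u))\,du+{\cal E}(x,y)g(y)\Big\}.
\end{equation}
\end{cor}

\pf A trailing rule started at $(x,2)$ never sells above $x$, so $C=G_2$. Every
chord in (\ref{chord}) has height at most $V(x,1)/h(x,1)$ at $F_1(x)$. Hence
$V(x,2)\leq H(x,V(x,1))$. The opposite inequality follows from (\ref{exit}) and
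(F2), applied at $T(z,x)$.

By (\ref{exit}), $H(x,w)$ is a supremum of terms $c_1w+c_2g(z)$ with $z\leq x$,
$c_1,c_2\geq0$ and $c_1+c_2\leq1$. So $H$ is Lipschitz in $w$ with constant one,
and $H(x,w)\leq w$ when $w\geq g(x)$.

Let $V^L$ be the value function of $g(x\wedge L)$. It increases to $V$ by monotone
convergence, and equals $g(L)$ on $[L,\infty)$. Apply (\ref{dpp}) to $V^L(x,1)$,
with $\sigma$ the first jump time. Before $\sigma$ the motion is deterministic, so
$\tau$ amounts to the choice of a level $y\in[x,\infty]$. Levels $y>L$ do no better
than $L$. Since $V^L(u,2)=H(u,V^L(u,1))$ for $u\leq L$, the function $V^L(\cdot,1)$
solves (\ref{volt}). Two solutions satisfy
$|w-\tilde w|(x)\leq\int_x^L(\la_1/f_1)|w-\tilde w|$, so they agree by Gronwall's
inequality. \epf

Equation (\ref{volt}) is the integrated form of the scalar terminal value problem
\[
\min\{(\rho+\la_1)w-f_1w'-\la_1H(x,w),\ w-g\}=0,\qquad w(L)=g(L).
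\]
It is solved from right to left, with no free boundary to be guessed.

We next verify the closed-form solution.

\begin{thm}\label{closed}
Consider a two-state asset and a log-concave reward satisfying {\rm(A3)}.
\begin{itemize}
\item[{\rm(a)}] If $\theta_\infty<\beta$, then $V$ is given by {\rm(\ref{v})},
$\Gamma_i=\{x:x\geq x_i^*\}$, and the threshold rule with the levels
{\rm(\ref{thr})} is optimal.
\item[{\rm(b)}] If $\theta_\infty\geq\beta$, then $V=g_\infty\psi/\kappa$, where
$g_\infty=\lim_{x\to\infty}e^{-\beta x}g(x)\in(0,\infty]$. Here $\Gamma_1$ is
empty and $\Gamma_2=\{x:e^{-\beta x}g(x)=g_\infty\}$.
\end{itemize}
\end{thm}

\pf (a) Theorem~\ref{hjb} and (F1) give $v\geq V$. Let $\tau^*$ be the threshold
rule. Stopped at $\tau^*$, the process $e^{-\rho t}v(Z_t)$ is a local martingale,
and $v(Z_{\tau^*})=g(X_{\tau^*})$ when $\tau^*<\infty$. For
$p\in(\theta_\infty,\beta)$, $v$ is bounded by a multiple of $1+e^{px}$, since
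$v\leq g/\kappa$ on $[x_2^*,\infty)$. By Lemma~\ref{integ} with $u=\psi$, the
process $e^{-\rho t}v(Z_t)$ has an integrable supremum and tends to zero.
Dominated convergence shows that $v$ is the return of $\tau^*$.

(b) Now $e^{-\beta x}g(x)$ is nondecreasing, so $g\leq g_\infty\psi/\kappa$. If
$g_\infty<\infty$, then (F1) gives $V\leq g_\infty\psi/\kappa$. For the lower
bound, take $y>x$, wait until $(y,1)$, and sell at the next jump. The return is
\[
\psi(x,i)\,e^{-\beta y}\int_0^\infty ae^{-\gamma u}g(y+u)\,du.
\]
As $y\to\infty$, it increases to
$\psi(x,i)g_\infty a/(\gamma-\beta)=g_\infty\psi(x,i)/\kappa$. \epf

\begin{rem}{\rm
Take $g=(e^x-K)^+$ with $K>0$. Then $\theta=S/(S-K)$ for $S=e^x>K$, and
$\theta_\infty=1$. The standing assumption of \cite{Z} gives $\beta>1$
\cite[Lemma 1]{Z}, so Theorem~\ref{closed}(a) applies. We have $x_1^*=\infty$ if
$\rho\leq f_1$, and $e^{x_1^*}=\rho K/(\rho-f_1)$ otherwise. These are Cases I and
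II of \cite{Z}, and $\kappa d=g$ is the equation solved there for the lower
threshold $x^*=e^{x_2^*}$. In Case II, \cite[Theorems 2 and 4]{Z} assume that
\[
x^*\leq\min\Big\{\frac{K\beta}{\beta-1},\
\frac{(\la_2-\kappa(\rho+\la_2))K}{\la_2-\kappa(\rho+\la_2-f_2)}\Big\}.
\]
The two entries are equal, because $\la_2=\kappa(\rho+\la_2-f_2\beta)$. The
inequality in (\ref{root}) reads $x^*<K\beta/(\beta-1)$. So this assumption always
holds.}
\end{rem}

\section{Threshold Rules and Numerical Examples}

We now allow any number of states. Say that $g$ has the {\it $m$-threshold
property} if, for every $m$-state asset and every $\rho>0$ for which the problem is
regular, there is a threshold rule that is optimal from all initial states.

\begin{thm}\label{class}
Let $g$ satisfy {\rm(A3)}.
\begin{itemize}
\item[{\rm(a)}] $g$ has the $2$-threshold property if and only if $g$ is
log-concave.
\item[{\rm(b)}] For each $m\geq3$, $g$ has the $m$-threshold property if and only
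if $g(x)=\int_{-\infty}^xq(u)\,du$ for a log-concave function $q\geq0$.
\end{itemize}
\end{thm}

\pf {\it Sufficiency in} (a). In both cases of Theorem~\ref{closed}, each
$\Gamma_i$ has the form $\{x:x\geq\xi_i\}$ with $\xi_i\in[-\infty,\infty]$. Apply
(F2).

\medskip
{\it Sufficiency in} (b). Since the coefficients are constant,
\begin{equation}\label{shift}
V(x,i)=\sup_\tau E_{0,i}\big[e^{-\rho\tau}g(x+X_\tau)\big].
\end{equation}
By Fatou's lemma $V$ is lower semicontinuous, so $\Gamma_i$ is closed. By (F2) it
suffices to show that $x\in\Gamma_i$ and $x'>x$ imply $x'\in\Gamma_i$.

Arbitrarily high levels are reached with positive probability, so $g(x)=V(x,i)>0$.
Thus $q$ is positive somewhere to the left of $x$. If $q(x')=0$, then $q$ vanishes
on $[x',\infty)$. In that case $g(x')=\sup g$ and $x'\in\Gamma_i$.

Otherwise $q(x)>0$. Put $c=q(x')/q(x)$. Log-concavity gives $q(x'+u)\leq cq(x+u)$
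for $u\geq0$, and the reverse inequality for $u\leq0$. Integrating from $0$ to $y$,
\[
g(x'+y)\leq c\,g(x+y)+c_0\quad\mbox{for all real }y,\qquad c_0=g(x')-cg(x).
\]
Letting $y\to-\infty$ shows that $c_0\geq0$. By (\ref{shift}),
$V(x',i)\leq cV(x,i)+c_0=g(x')$.

\medskip
{\it Necessity in} (a). Fix $r>0$ and take
\[
f_1=1,\quad f_2=-1,\quad\la_1=n,\quad\la_2=1,\quad\rho=r.
\]
Mark the corresponding quantities with $n$. We have
$\kappa_n=1/(1+r+\beta_n)\leq1/(1+r)$, so $\beta_n=r+n(1-\kappa_n)\to\infty$. By
Lemma~\ref{integ}, the problem is regular for large $n$. Let $\xi_n$ be the
threshold in state 1 of an optimal threshold rule.

First, $V_n(x,1)\to g(x)$. Indeed, let $\eta>0$ and $\beta_n>p$. For all $y$,
\[
g(y)\leq g(x+\eta)+M(1+e^{p(x+\eta)})\,e^{\beta_n(y-x-\eta)}.
\]
By (F1), $V_n$ is locally bounded and
\[
g(x)\leq V_n(x,1)\leq g(x+\eta)+M(1+e^{p(x+\eta)})\,e^{-\beta_n\eta}/\kappa_n.
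\]
Let $n\to\infty$ and then $\eta\to0$.

Let $x>\xi_n$. Selling at the earlier of time $t$ and the first jump gives
\[
g(x)=V_n(x,1)\geq e^{-rt}\big[e^{-nt}g(x+t)+(1-e^{-nt})g(x)\big].
\]
So the upper right Dini derivative of $g$ at $x$ is at most $rg(x)$. Since $g$ is
continuous, $e^{-rx}g(x)$ is nonincreasing on $(\xi_n,\infty)$.

For $x<x+t<\xi_n$, the Markov property and the optimality of the rule give
\[
V_n(x,1)=n\int_0^te^{-(n+r)u}V_n(x+u,2)\,du+e^{-(n+r)t}V_n(x+t,1).
\]
So $V_n(\cdot,1)$ is locally absolutely continuous on $(-\infty,\xi_n)$. By
Corollary~\ref{mono}, a.e. on this interval,
\[
V_n'(x,1)-rV_n(x,1)=n\big(V_n(x,1)-V_n(x,2)\big)\geq0.
\]
Thus $e^{-rx}V_n(x,1)$ is nondecreasing there.

Along a subsequence, $\xi_n\to\xi\in[-\infty,\infty]$. In the limit, $e^{-rx}g(x)$
is nondecreasing on $(-\infty,\xi)$ and nonincreasing on $(\xi,\infty)$. For
$r\leq0$ the same holds with $\xi=\infty$. By Lemma~\ref{uni}, applied to
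$g(x)\,dx$, the function $g$ is log-concave.

\medskip
{\it Necessity in} (b). {\it Step 1: reduction to three states.} Split one state of
an asset into two copies with the same return rate and the same outgoing jump
rates, each receiving half of the incoming rates. The price process is unchanged.
The original process $Z$ remains Markov in the larger filtration, so by (F2) the
value function is unchanged too.

Suppose that a threshold rule $\tau$ is optimal for the split asset from all
initial states. Give both copies the smaller of their two thresholds. The new rule
$\tau'$ satisfies $\tau'\leq\tau$ and sells only where $V=g$. Its return is
$E[e^{-\rho\tau'}V(Z_{\tau'})]\geq E[e^{-\rho\tau}V(Z_\tau)]=V$. So it is an optimal
threshold rule for the original asset.

Hence the $m$-threshold property implies the $3$-threshold and $2$-threshold
properties. By (a), $g$ is log-concave. Being nondecreasing and nonconstant, it
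satisfies $g(-\infty)=0$. It remains to prove that the measure $dg$ has a
log-concave density.

{\it Step 2: a dip, a rally and a long decline.} Fix $a>2p$ and $b>0$. Let the
chain move along the cycle $2\to1\to3\to2$, with
\[
(f_1,f_2,f_3)=(1,-1,-2),\qquad(\la_1,\la_2,\la_3)=(a,b,\e^2),\qquad\rho=\e.
\]
Put $c=a/(a-2p)>1$, $u(x,1)=u(x,2)=ce^{2px}$ and $u(x,3)=e^{2px}$. In the three
states, $e^{-2px}(\rho-\A)u$ equals
\[
\e c,\qquad(\e+2p)c,\qquad\e+4p-\e^2(c-1).
\]
These numbers are positive for small $\e$. The problem is then regular by
Lemma~\ref{integ}, and (F1) bounds its value function $V^\e$ by
$\bar V(x)=2M(1+ce^{2px})$.

Let $\zeta_1,\zeta_2$ be independent exponential variables of mean one. We apply
(\ref{dpp}) at the first jump time $\sigma$. In state 3 the price falls and
$Ee^{-\e\sigma}\leq\e$, so
\[
V^\e(x,3)\leq g(x)+\e\bar V(x).
\]
In state 1 the price rises, so $g(X_\tau)\leq V^\e(X_\sigma,3)$ on
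$\{\tau<\sigma\}$. Therefore
\[
E\big[e^{-\e\zeta_1/a}g(x+\zeta_1/a)\big]\leq V^\e(x,1)\leq EV^\e(x+\zeta_1/a,3).
\]
Since $E\bar V(x+\zeta_1/a)<\infty$, it follows that
$V^\e(x,1)\to Eg(x+\zeta_1/a)$ as $\e\to0$. By dominated convergence,
\[
J^\e(x):=E\big[e^{-\e\zeta_2/b}V^\e(x-\zeta_2/b,1)\big]\to Eg(x+Y),
\qquad Y=\frac{\zeta_1}{a}-\frac{\zeta_2}{b}.
\]

Let $\xi_\e$ be the threshold in state 2 of an optimal threshold rule. If
$x>\xi_\e$, then $g(x)=V^\e(x,2)\geq J^\e(x)$ by (F2). If $x<\xi_\e$, the rule does
not sell before $\sigma$, because the price is falling. Then
$J^\e(x)=V^\e(x,2)\geq g(x)$. Passing to a subsequence, we find
$\xi(a,b)\in[-\infty,\infty]$ such that
\begin{equation}\label{cross}
Eg(x+Y)-g(x)\ \left\{\begin{array}{ll}
\geq0&\mbox{ for }x<\xi(a,b),\\
\leq0&\mbox{ for }x>\xi(a,b).
\end{array}\right.
\end{equation}

{\it Step 3: small moves.} Fix $k\in\R$, take $a=n$ and $b=n+k$, and let
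$n\to\infty$. Then
\[
n^2EY\to k,\qquad n^2EY^2\to2,\qquad n^2E\big[|Y|^3e^{p|Y|}\big]\to0.
\]
For a smooth $\chi$ of compact support, the function
$y\mapsto\int\chi(x)g(x+y)\,dx$ is smooth, with third derivative $O(e^{p|y|})$.
Taylor's formula shows that
\[
n^2\big(Eg(\cdot+Y)-g\big)\to kg'+g''=e^{-kx}(e^{kx}g')'
\]
in the sense of distributions. Along a subsequence,
$\xi(n,n+k)\to\xi\in[-\infty,\infty]$. By (\ref{cross}), $(e^{kx}g')'$ is
nonnegative on $(-\infty,\xi)$ and nonpositive on $(\xi,\infty)$. The measure $dg$
has no atoms, so Lemma~\ref{uni} completes the proof. \epf

\begin{rem}{\rm
Write $g(x)={\cal U}(e^x)$, with $\cal U$ smooth and ${\cal U}'>0$. Condition (a)
says that the elasticity $S\,{\cal U}'/{\cal U}$ is nonincreasing. Condition (b)
says that ${\cal U}(0+)=0$ and that the relative risk aversion
$-S\,{\cal U}''/{\cal U}'$ is nondecreasing.}
\end{rem}

\subsubsection*{Example 1 (Power utility of the net proceeds).}

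Let $g=((S-K)^+)^\eta$ with $K,\eta>0$. This reward is log-concave in $x=\log S$,
with $\theta=\eta S/(S-K)$. For a two-state asset with $\eta<\beta$,
Theorem~\ref{closed}(a) applies. The upper threshold price is
$\rho K/(\rho-\eta f_1)$ if $\rho>\eta f_1$, and is infinite otherwise. In the
latter case $d(x)=a\int_0^\infty e^{-\gamma u}g(x+u)\,du$. For an integer $\eta$,
the equation $\kappa d=g$ for the lower threshold price $S>K$ then becomes
\[
\sum_{j=0}^\eta\binom{\eta}{j}\frac{\beta-j}{\gamma-j}\,S^j(-K)^{\eta-j}=0.
\]
For $\eta=1$ this gives $S=K\beta(\gamma-1)/(\gamma(\beta-1))$, as in \cite{Z}. For
$\eta=2$, $f_1=-f_2=1$, $\la_1=\la_2=4$ and $\rho=1$, we have $\gamma=5$ and
$\beta=3$. One sells as soon as the market is in a downtick and
$S\geq(15+3\sqrt5)K/10\approx2.171K$.

For $S>K$, the derivative of $\log g'$ is $1+(\eta-1)S/(S-K)$. So $g'$ is
log-concave exactly when $\eta\geq1$. In that case threshold rules are optimal in
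every regular problem for an $m$-state asset. For each $0<\eta<1$, there is a
regular three-state problem in which no threshold rule is optimal from all initial
states.

\subsubsection*{Example 2 (A selling region with a gap).}

Take $f_1=-f_2=1$, $\la_1=\la_2=4/3$ and $\rho=1/3$. Then $\psi=(S,S/2)$ and
$\varphi=(1/(2S),1/S)$. Suppose that one can sell only at $S=1,2,4$, for the rewards
$3,4,18$. The two scans of Corollary~\ref{algo} give $C=G_2$ and the values in
Table 1.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}\hline
$S$&$F_2$&$F_1$&$G_2$&$G_1$&$D$&$s$&$s_-$&$s_+$\\ \hline
1&1/3&2/3&2&2&68/21&26/7&6&26/7\\ \hline
2&2/3&8/9&8/3&16/9&176/45&28/5&2&28/5\\ \hline
4&8/9&32/33&8&48/11&48/11&$-45$&9&$-144$\\ \hline
\end{tabular}

\medskip
Table 1. Envelopes and slopes at the three levels.
\end{center}

By Theorem~\ref{main}(b), in an uptick one sells only at $S=4$. In a downtick one
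sells at $S=1$ and at $S=4$, but not at $S=2$, where the value is $34/7>4$.

\section{Conclusion}

Under (A1), the two-state selling problem with an arbitrary nonnegative Borel
reward separates into two one-sided deterministic problems joined by a chord. With
constant coefficients and rewards satisfying (A3), log-concavity gives a closed
form, and it is exactly the condition for threshold rules to be optimal in all
regular two-state problems. A third state narrows the class to integrals of
log-concave functions, and further states do not narrow it again.

For $m\geq3$ we have determined the form of the optimal rule but not its levels.
The chord formula uses the fact that the price leaves an interval through only two
points of the state space. Whether it has an analogue for more states is not
settled here.

\section{Appendix}

\begin{lem}\label{fund}
Under {\rm(A1)}, the system $(\rho-\A)u=0$ has positive $C^1$ solutions $\psi$ and
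$\varphi$ such that $\psi$ is bounded on each $(-\infty,y]$ and $\varphi$ is bounded
on each $[z,\infty)$. The functions $F_i=\psi(\cdot,i)/(\psi+\varphi)(\cdot,i)$ are
strictly increasing, $F_2<F_1$, $F_2(-\infty)=0$ and $F_1(\infty)=1$.
\end{lem}

\pf Write $\psi_i=\psi(\cdot,i)$ and $\varphi_i=\varphi(\cdot,i)$. Consider the
Riccati equation
\[
k'=\frac{\la_2-(\rho+\la_2)k}{|f_2|}-k\,\frac{\rho+\la_1(1-k)}{f_1}.
\]
Its right side is positive at $k=0$ and negative at $k=1$. So the solution with
$k(-n)=1/2$ stays in $(0,1)$ on $[-n,\infty)$. By the Arzel\`a--Ascoli theorem, a
subsequence converges to a solution on $\R$ with values in $[0,1]$. This solution
cannot take the values $0$ or $1$, where its derivative would be nonzero. Put
\[
\psi_1(x)=\exp\int_0^x\frac{\rho+\la_1(1-k)}{f_1},\qquad\psi_2=k\psi_1.
\]
Then $(\rho-\A)\psi=0$, $0<\psi_2<\psi_1$, and $\psi_1$ increases to $\infty$ by
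(A1). Reflecting $x$ and exchanging the states gives a solution $\varphi$ with
$0<\varphi_1<\varphi_2$, $\varphi_2$ decreasing, and $\varphi_2(-\infty)=\infty$.
The boundedness assertions follow.

Let $\Delta=\psi_1\varphi_2-\psi_2\varphi_1$. It is positive, so $F_2<F_1$. The
system gives
\[
\Big(\frac{\psi_i}{\varphi_i}\Big)'=\frac{\la_i\Delta}{|f_i|\varphi_i^2}>0,
\qquad i=1,2.
\]
Finally, $\psi_2/\varphi_2<\psi_1/\varphi_2<\psi_1/\varphi_1$, and the middle term
tends to $0$ at $-\infty$ and to $\infty$ at $\infty$. \epf

\begin{lem}\label{integ}
Assume {\rm(A2)}. Suppose that $u(x,i)=c_ie^{p'x}$, with $c_i>0$, satisfies
$(\rho-\A)u\geq0$. If $0<p<p'$, then $e^{-\rho t}(1+e^{pX_t})$ has an integrable
supremum and tends to zero a.s.
\end{lem}

\pf By (F1), $e^{-\rho t}u(Z_t)$ is a positive supermartingale. Its supremum $u^*$
satisfies $P(u^*>y)\leq u(Z_0)/y$. Hence $E(u^*)^\eta<\infty$ for $\eta=p/p'<1$. It
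remains to note that
\[
e^{-\rho t}(1+e^{pX_t})\leq e^{-\rho(1-\eta)t}\big(1+(u^*/\min_ic_i)^\eta\big).
\]
\epf

\begin{lem}\label{uni}
Let $\nu$ be a locally finite measure on $\R$ without atoms. Suppose that for every
real $k$ there is $\xi\in[-\infty,\infty]$ such that the distribution
$(e^{kx}\nu)'$ is nonnegative on $(-\infty,\xi)$ and nonpositive on $(\xi,\infty)$.
Then $\nu$ has a log-concave density. If $\nu$ has a continuous density, that
density is log-concave.
\end{lem}

\pf A distribution whose derivative has a fixed sign on an interval is a monotone
function there. Take $k=0$. Since there is no atom at $\xi$, the measure $\nu$ has a
density, with essential one-sided limits in $[0,\infty]$ at every point. Let $q(x)$
be the smaller of the two limits at $x$. Then $q$ is a density of $\nu$, it is
finite except possibly at one point $x_0$, and it equals the continuous density if
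there is one.

For every $k$ and all $z<x<y$,
\[
e^{kx}q(x)\geq\min\{e^{kz}q(z),\ e^{ky}q(y)\},
\]
as one checks in the cases $x<\xi$, $x=\xi$ and $x>\xi$, where $\xi$ corresponds to
$k$. If $q(z)$ and $q(y)$ are positive and finite, choose $k$ to make the two
entries equal. This gives
\[
q(x)\geq q(z)^{(y-x)/(y-z)}\,q(y)^{(x-z)/(y-z)},
\]
which is trivial when $q(z)$ and $q(y)$ are finite and one of them is zero. In
particular $\log q$ is concave on $(-\infty,x_0)$, so it cannot tend to $\infty$ at
$x_0$. Hence $q$ is finite everywhere and log-concave. \epf

\end{document}
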